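\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{The support of a congested flow in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to factors $T^{o(1)}$, how many edges a Wardrop equilibrium uses on the time extended graph of the line with horizon $T$. The costs of the empty network are i.i.d.\ at the nodes and satisfy one-point KPZ estimates. These estimates are a hypothesis in general, and a known theorem for exponential last passage percolation. If congestion grows like the power $q-1>0$ of the flow, then with high probability a unit of mass that leaves a node and returns to it at time $T$ uses $T^{(3q+1)/(3q-1)+o(1)}$ edges and spreads over a width $T^{2q/(3q-1)+o(1)}$. Every edge with positive flow is counted. The result holds for all equilibria, including those of non-local costs without a potential. For $q=2$ we also treat a range of masses and source widths. The main step is to find a sparse set of highways, determined by the environment alone, that controls the geodesics of all non-negative perturbations of the metric at once.
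\end{abstract}

\subjclass{90B20, 60K35, 49K99}
\keywords{Wardrop equilibria, Beckmann problem, free boundary, last passage percolation}
\maketitle

\section{Introduction}

We study the set of roads that a congested population actually uses in a large heterogeneous network. Agents move on a graph for $T$ time steps. Crossing an edge $e$ costs a fixed amount $\xi_e$ plus a congestion term determined by the edge flow $i$. In a \textit{Wardrop equilibrium} every agent follows a cheapest path \cite{W,BMW}. An edge that is too expensive even when empty carries no flow, so the support $\{i>0\}$ has a free boundary. We ask how large this support is.

Chang-Lara and Zapeta-Tzul \cite{CZ} posed the dynamic problem on a time extended graph. Their framework includes the very degenerate costs $\xi_e+i_e^{q-1}$ and non-local interactions such as road intersections. They showed that every path in $\{i>0\}$ is a geodesic of the congested metric, and deduced bounds on the length of such paths. These bounds hold on any graph, but they do not tell how many edges are used. Starting from the same geodesic property, we count the edges on the time extended graph of the line, with a fixed arrival time and i.i.d.\ costs attached to the nodes.

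We assume the one-point Kardar--Parisi--Zhang (KPZ) estimates: distances over $t$ steps fluctuate on the scale $t^{1/3}$, with exponential tails, around a uniformly convex limit (Definition \ref{def:kpz}). This is expected for a wide class of laws, and we do not prove it. It is known when $\xi$ is a constant minus an exponential variable, so in that case all our results are unconditional.

Suppose that a unit of mass leaves the origin and returns to it at time $T$, and that congestion grows like $i^{q-1}$ with $q>1$. Let $n$ be the number of edges in the support, $w$ its width, and $D$ the delay per agent due to congestion. Theorem \ref{thm:unit} states that, with high probability, every equilibrium satisfies
\[
n=T^{\frac{3q+1}{3q-1}+o(1)},\qquad w=T^{\frac{2q}{3q-1}+o(1)},\qquad D=T^{\frac{q+1}{3q-1}+o(1)}.
\]
For linear congestion the exponents are $7/5$, $4/5$ and $3/5$, whereas without disorder the support has at least $cT^2/\log T$ edges. No convexity, monotonicity or potential is required. Theorem \ref{thm:mass} gives the corresponding result for linear congestion when a mass $M$ starts and ends uniformly distributed over $W$ sites, in a polynomial range of light traffic.

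The exponents can be guessed as follows. An agent who accepts an extra cost $\delta$ per step can wander a distance $\sqrt\delta\,T$. Such an agent is sensitive to the disorder on time scales below $\delta^{-3/2}$, and the good lanes at that scale are $1/\delta$ apart. So there are $k=\delta^{3/2}T$ lanes, and equilibrium requires $k^{-(q-1)}=\delta$.

Two difficulties stand between this guess and a proof. First, the support includes edges with arbitrarily small flow, which an energy estimate does not detect. Second, the congested metric depends on the whole environment, so probabilistic estimates do not apply directly to its geodesics. We overcome both with a statement about all metrics $\xi+y$ with $y\geq0$ simultaneously. For $T^{-2/3}\leq\delta\leq T^{-\e}$, Theorem \ref{thm:high} provides a set $S_\delta$ of \textit{highways}, which depends only on $\xi$ and has average density at most $\delta T^{o(1)}$. If the toll $y$ has total at most $Y$ on each time step, then the geodesics of $\xi+y$ that end where they started visit, all together, at most $T^{1+o(1)}Y/\delta$ nodes outside $S_\delta$.

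Section \ref{sec:prelim} sets up the model. Section \ref{sec:geo} contains the probabilistic estimates for paths that are almost geodesics. The remaining arguments are deterministic: Section \ref{sec:high} constructs the highways, and Section \ref{sec:supp} applies them to equilibria.

\subsection{Related work}

For deterministic mean field games in one dimension, Cardaliaguet, Munoz and Porretta \cite{CMP} obtained sharp rates for the spreading of the support. For flows in random networks, Aldous \cite{Ald} and Gladbach, Maas and Portinale \cite{GMP} proved the existence of limit costs. To our knowledge, the size of the support had not been determined in a random environment.

The same equations describe a yield stress fluid in a network of pores. Roux and Herrmann \cite{RH} observed numerically that the flux grows quadratically above the critical pressure. Liu, De Luca, Rosso and Talon \cite{LDRT} related the opening of channels to directed polymers, and proposed studying the fractal properties of the flowing region. We compare with these works in Section \ref{sec:examples}.

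The closest rigorous result is due to Basu, Ganguly, Hammond and Hegde \cite{BGHH}. Under similar one-point hypotheses, they showed that the best $k$ \textit{disjoint} paths lose $k^{5/3}T^{1/3}$ in total and spread over $k^{1/3}T^{2/3}$. This agrees with our exponents if $k$ is the number of lanes. In an equilibrium, however, paths merge and split at all scales, and their number is not prescribed.

Near optimal paths in Brownian last passage percolation were studied by Ganguly and Hammond \cite{GH1}, who used them to prove stability under \textit{random} perturbations \cite{GH2}. Calvert, Hammond and Hegde \cite{CHH} bounded the number of near maxima of a weight profile. Lemma \ref{lem:near} is a statement of this kind, derived here from one-point estimates. Alexander \cite{Alex} bounded the density of exact geodesics under hypotheses of the same type as ours. We borrow the extension argument in Lemma \ref{lem:cell} from Basu, Sidoravicius and Sly \cite{BSS}, and the scheme of Lemma \ref{lem:coal} from Basu, Hoffman and Sly \cite{BHS}.

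\section{Preliminaries}\label{sec:prelim}

\subsection{The time extended graph}

Consider the nodes $(x,t)\in\mathbb Z^2$ with $x+t$ even, with edges from $(x,t-1)$ to $(x\pm1,t)$. We write $(x_e,t_e)$ for the head of the edge $e$. For an even horizon $T$, let $G^T=(N^T,E^T)$ be the subgraph with $0\leq t\leq T$ and $|x|\leq3T$. This is one component of the time extension of a segment. It can also be seen as a square grid of one-way streets. We set
\[
\tau(t):=\max\{1,\min\{t,T-t\}\}.
\]

A path is a function $\omega$ on an interval $I$ of integer times. Its duration is $|I|:=\max I-\min I$. Its slope on $J\subseteq I$ is $\sigma(J):=(\omega(\max J)-\omega(\min J))/|J|$. Given a real function $\xi$ on the edges, $L_\xi(\omega)$ is the sum of $\xi$ along $\omega$. We denote by $d(a,b)$ the least value of $L_\xi$ over paths from $a$ to $b$, with $d(a,a)=0$ and $d=+\infty$ if there is no path. Minimizers are called geodesics.

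The \textit{excess} $\ex(\omega,J)\geq0$ is $L_\xi(\omega|_J)$ minus the distance between the endpoints of $\omega|_J$. It is non-decreasing in $J$. We write $\ex(\omega)$ when $J$ is the whole interval. A \textit{round trip} is a path on $[0,T]$ with $\omega(0)=\omega(T)\in[-2T,2T]$. Any path between two nodes of a round trip lies in $G^T$.

\subsection{Congestion}

Given $M>0$ and an integer $1\leq W\leq T$, let $\mu$ place the mass $M/W$ at each of the sites $0,2,\ldots,2W-2$. A flow $i\in\mathbb R^{E^T}_{\geq0}$ is \textit{admissible} if its divergence (outflow minus inflow) is $\mu$ at time $0$, is $-\mu$ at time $T$, and vanishes elsewhere. Such a flow has total $M$ on each time step.

Fix $q>1$, $p:=q/(q-1)$, and $0<\alpha\leq\beta$. A \textit{congestion law} is any map $i\mapsto y(i)\in\mathbb R^{E^T}$ such that
\begin{equation}\label{eq:law}
\alpha\, i_e^{q-1}\leq y_e(i)\leq\sum_{e'}K(e,e')\,i_{e'}^{q-1},
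\end{equation}
where $K\geq0$ vanishes unless $t_e=t_{e'}$, and has row and column sums at most $\beta$. By Schur's test, $\|y(i)\|_p\leq\beta\|i\|_q^{q-1}$. Examples are $y_e=i_e^{q-1}$ and, for $q=2$, the intersection cost $y_e=i_e+\gamma i_{e'}$ of \cite{CZ}, where $e'$ is the other edge with the same head and $\gamma\geq0$ is arbitrary.

\begin{definition}[Equilibrium]
An admissible flow $i$ is an equilibrium for $g(i):=\xi+y(i)$ if there exists $u\in\mathbb R^{N^T}$ such that
\[
\min\{i,\ g(i)-\nabla u\}=0\quad\text{in }E^T,
\]
where $\nabla u(e)$ is the value of $u$ at the head of $e$ minus its value at the tail.
\end{definition}

This is the constitutive relation of \cite{CZ}. If $y$ is continuous, an equilibrium exists by Brouwer's theorem and linear programming duality. It need not be unique. We measure an equilibrium by
\[
n:=\#\{i>0\},\qquad w:=1+\max|x-x'|,\qquad D:=\frac{g(i)\cdot i-\mathcal C_0}{M}.
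\]
Here $x,x'$ range over the positions of the nodes on $\{i>0\}$, and $\mathcal C_0$ is the minimum of $\xi\cdot j$ over admissible flows $j$. Adding a constant to $\xi$ changes neither the equilibria nor $n,w,D$. We may therefore normalize $\xi$ without regard to its sign.

\begin{lemma}\label{lem:eq}
Let $i$ be an equilibrium. Then $g(i)\cdot i\leq g(i)\cdot j$ for every admissible $j$. Every edge of $\{i>0\}$ lies on a round trip contained in $\{i>0\}$. Each such round trip is a geodesic for $g(i)$, and its length is the increment of $u$.
\end{lemma}

\begin{proof}
We have $g(i)\cdot j\geq\nabla u\cdot j=\nabla u\cdot i=g(i)\cdot i$. The last claim follows by summing $g(i)\geq\nabla u$ along paths, with equality in $\{i>0\}$, as in \cite[Section 3.3]{CZ}.

List the edges of each time step from left to right. Both their tails and their heads are non-decreasing in this order. For $m\in(0,M)$, select on each step the first edge at which the cumulative flow exceeds $m$. By conservation of mass the selected edges form a path in $\{i>0\}$. It is a round trip because the initial and final distributions agree. Every edge of $\{i>0\}$ is selected for some $m$.
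\end{proof}

\subsection{The random environment}

From now on $\xi_e=\xi(x_e,t_e)$, where the variables $\xi(x,t)$ are i.i.d.\ with a continuous law. Geodesics for $\xi$ are then almost surely unique.

\begin{definition}[KPZ environment]\label{def:kpz}
We say that $\xi$ is a KPZ environment if there exist $c_0>0$ and an even function $\phi\in C^2([-\frac12,\frac12])$, with $\phi(0)=0$ and $\phi''>0$, such that the following holds. For $b-a=(x,t)$ with $t\geq1$ and $|x|\leq t/2$, let
\[
\Lambda(a,b):=t\phi(x/t),\qquad Z(a,b):=t^{-1/3}\big(d(a,b)-\Lambda(a,b)\big).
\]
Then:
\begin{enumerate}
\item[(H1)] $\PP(|Z(a,b)|\geq\lambda)\leq c_0^{-1}e^{-c_0\lambda}$ for all $\lambda\geq0$.
\item[(H2)] $\PP(Z(a,b)\geq2)\geq c_0$ and $\PP(Z(a,b)\leq-2)\geq c_0$ whenever $t\geq1/c_0$ and $|x|\leq c_0t$.
\end{enumerate}
\end{definition}

Lemma \ref{lem:exp} in the appendix verifies this for the exponential environment. \textbf{Throughout the paper $\xi$ is a KPZ environment.}

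An event holds \textit{with overwhelming probability} if, for each $A$, it fails with probability at most $T^{-A}$ for all large $T$. In the proofs we fix a small $\e>0$, take $T$ large, and set
\[
\kappa:=\lceil\log T\rceil^2,\qquad \Theta:=\big\lceil e^{(\log T)^{4/5}}\big\rceil,\qquad B:=\lceil T^\e\rceil.
\]
The constants $c,C>0$ depend only on the law of $\xi$ and on $q,\alpha,\beta$. We write $U\lesssim V$ for $U\leq T^{C\e}V$.

Statements about all nodes refer to coordinates at most $T^2$ in absolute value and durations at most $2T$. Union bounds thus cost only a power of $T$. Let $\mathcal E$ be the event that geodesics are unique and that $|Z(a,b)|\leq\kappa$ for all pairs with slope at most $1/2$ in absolute value and coordinates at most $T^3$ in absolute value. By (H1), $\mathcal E$ holds with overwhelming probability.

\section{Geodesics and near geodesics}\label{sec:geo}

\subsection{A bound on the slopes}

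Let $A_\sigma(x,t):=t\phi(\sigma)+\phi'(\sigma)(x-\sigma t)$, which is linear in $(x,t)$. For $b-a=(x,t)$ and $|\sigma|,|x/t|\leq1/2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
c\frac{(x-\sigma t)^2}{t}\leq\Lambda(a,b)-A_\sigma(x,t)\leq C\frac{(x-\sigma t)^2}{t}.
\end{equation}

\begin{lemma}\label{lem:parab}
There exists $c_1\in(0,1/2)$ such that on $\mathcal E$, for $|\sigma|\leq c_1$ and $b-a=(x,t)$ with $t\geq1$,
\[
d(a,b)\geq A_\sigma(x,t)+c\frac{(x-\sigma t)^2}{t}-C\kappa t^{1/3}.
\]
\end{lemma}

\begin{proof}
For $|x|\leq t/2$ this is \eqref{eq:taylor}. For $t/2<|x|\leq t$, let $b'=b+(0,2t)$. Then
\[
d(a,b)\geq d(a,b')-d(b,b')\geq3t\phi(1/6)-C\kappa t^{1/3}.
\]
If $c_1$ is small, $A_\sigma(x,t)\leq t\phi(1/6)$. Since $(x-\sigma t)^2/t\leq4t$, the claim follows.
\end{proof}

\begin{lemma}[Slopes]\label{lem:slope}
On $\mathcal E$, let $\omega$ be a path on $I_0$, let $I\subseteq I_0$, and let $\delta\geq0$. Suppose that $\ex(\omega,J)\leq\delta|J|$ whenever $I\subsetneq J\subseteq I_0$. Then
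\[
|\sigma(I)|\leq C|\sigma(I_0)|+\kappa\big(\sqrt\delta+|I|^{-1/3}\big).
\]
\end{lemma}

\begin{proof}
Let $J'\subseteq J$ with $|\sigma(J)|\leq c_1$. Apply Lemma \ref{lem:parab} with $\sigma=\sigma(J)$ to the pieces of $\omega|_J$ before, during and after $J'$. The linear terms add up to the value of $\Lambda$ between the endpoints of $\omega|_J$. Hence
\[
|J'|\,(\sigma(J')-\sigma(J))^2\leq C\big(\ex(\omega,J)+\kappa|J|^{1/3}\big).
\]
Choose $I=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_m=I_0$ with $|J_{k+1}|=\min\{2|J_k|,|I_0|\}$, so that $m\leq C\sqrt\kappa$. As long as $|\sigma(J_{k+1})|\leq c_1$, we get
\[
|\sigma(J_k)-\sigma(J_{k+1})|\leq C\big(\sqrt\delta+\sqrt\kappa\,|J_k|^{-1/3}\big).
\]
The sum of $|\sigma(I_0)|$ and all these bounds is at most $v:=|\sigma(I_0)|+C\sqrt\kappa(\sqrt\delta+|I|^{-1/3})$. If $v\leq c_1$, descending induction gives $|\sigma(I)|\leq v$. Otherwise $|\sigma(I)|\leq1\leq v/c_1$.
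\end{proof}

Taking $\delta=0$, we see that on $\mathcal E$ a geodesic $\omega$ of total slope $\sigma$ satisfies
\begin{equation}\label{eq:move}
|\omega(t+s)-\omega(t)|\leq C|\sigma|s+\kappa s^{2/3}\quad\text{for all $t,s$.}
\end{equation}

\subsection{Cells}

Let $B\leq s\leq T$ be an integer, and partition the line into intervals of length $s^{2/3}/\kappa$. A \textit{cell} $Q$ of height $s$ consists of two of these intervals at distance at most $\kappa^4s^{2/3}$: a bottom one, placed at some time $t$, and a top one, placed at time $t+s$. A path \textit{crosses} $Q$ if it visits both. The slopes from bottom to top tend to zero uniformly as $T\to\infty$. Each bottom interval belongs to at most $C\kappa^5$ cells.

Let $Z(Q)$ be the minimum of $Z(a,b)$ over the bottom nodes $a$ and top nodes $b$. It depends only on the environment at times in $(t,t+s]$.

\begin{lemma}\label{lem:cell}
For every cell, $\PP(Z(Q)\leq1)\leq1-c_0/2$, and $\PP(Z(Q)\leq-\lambda)\leq Ce^{-c\lambda}$ for $\lambda\geq0$.
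\end{lemma}

\begin{proof}
Fix a line through one bottom node and one top node, and let $h=\lceil s/\kappa\rceil$. Choose nodes $a^-$ and $b^+$ at times $t-h$ and $t+s+h$, within distance $1$ of this line. By \eqref{eq:taylor}, with $\sigma$ the slope of the line, all bottom nodes $a$ and top nodes $b$ satisfy
\[
\Lambda(a^-,a)+\Lambda(a,b)+\Lambda(b,b^+)\leq\Lambda(a^-,b^+)+Cs^{1/3}/\kappa.
\]
Condition on the environment at times in $(t,t+s]$, and let $(a,b)$ attain $Z(Q)$. The distances $d(a^-,a)$ and $d(b,b^+)$ involve other times. By (H1), with conditional probability $1-o(1)$, each exceeds the corresponding $\Lambda$ by at most $s^{1/3}/8$. Therefore, for every real $\lambda$,
\[
(1-o(1))\,\PP(Z(Q)\leq\lambda)\leq\PP\big(d(a^-,b^+)-\Lambda(a^-,b^+)\leq(\lambda+\tfrac12)s^{1/3}\big).
\]
The two claims follow from (H2) and (H1).
\end{proof}

From now on let $\lambda_T:=\sqrt{\log T}$.

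\begin{lemma}[Shortcuts]\label{lem:short}
Let $a$ be a bottom node and $b$ a top node of a cell of height $s$. With probability at least $1/\Theta$, there is a path from $a$ to $b$ that stays within horizontal distance $\kappa^5s^{2/3}$ of $a$ and has length at most $\Lambda(a,b)-(\lambda_T+2)s^{1/3}$.
\end{lemma}

\begin{proof}
Let $m=\lceil(\lambda_T+2)^{3/2}\rceil$. Split the time interval into $m$ parts of duration at least $s/(2m)$, using nodes within distance $1$ of the segment from $a$ to $b$. By (H2) and independence, all parts have $Z\leq-2$ with probability at least $c_0^m$. In that case \eqref{eq:taylor} gives
\[
d(a,b)\leq\Lambda(a,b)+Cm^2/s-(2m)^{2/3}s^{1/3}\leq\Lambda(a,b)-(\lambda_T+2)s^{1/3}.
\]
On $\mathcal E$, the geodesic stays within the required distance by \eqref{eq:move}. Finally, $m\leq C(\log T)^{3/4}$ implies $c_0^m-\PP(\mathcal E^c)\geq1/\Theta$.
\end{proof}

\subsection{Coalescence}

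\begin{lemma}\label{lem:coal}
With overwhelming probability the following holds for all $x$, $t$ and $B^2\leq r\leq T$. The geodesics on $[t,t+r]$ with both endpoints within distance $\kappa^3r^{2/3}$ of $x$ visit at most $\kappa^C$ nodes at time $t+\lfloor r/2\rfloor$.
\end{lemma}

\begin{proof}
Call a crossing of a cell of height $s$, from $a$ to $b$, \textit{good} if its length is at most $\Lambda(a,b)+s^{1/3}$. The existence of a good crossing is the decreasing event $\{Z(Q)\leq1\}$. The van den Berg--Kesten inequality \cite{BK,AGH} bounds the probability that monotone events occur on disjoint sets of independent variables by the product of their probabilities. So a cell has $\kappa$ node-disjoint good crossings with probability at most $(1-c_0/2)^\kappa$. We may assume that no cell does, and that $\mathcal E$ holds.

Let $\mathcal F$ be the family of geodesics in the statement. Set $m=\kappa^2$ and $s=\lfloor r/(2m)\rfloor\geq B$. Let $a_0,\ldots,a_m$ be the nodes of some $\omega\in\mathcal F$ at the times $t,t+s,\ldots,t+ms$. By \eqref{eq:move}, consecutive nodes lie in a cell. By convexity of $\phi$,
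\[
\sum_kd(a_{k-1},a_k)=d(a_0,a_m)\leq\sum_k\Lambda(a_{k-1},a_k)+\kappa(ms)^{1/3}.
\]
Since $\kappa m^{-2/3}\leq1$, one of these $m$ crossings is good. By \eqref{eq:move}, only $\kappa^C$ cells can occur in this way. Hence at most $N=\kappa^C$ members of $\mathcal F$ are pairwise disjoint on the first half $[t,t+\lfloor r/2\rfloor]$. The same holds on the second half.

Choose one member of $\mathcal F$ through each visited middle node. Write $\omega\prec\omega'$ if $\omega<\omega'$ throughout the first half. Chains for this order have at most $N$ elements. Two incomparable geodesics meet during the first half, since by parity paths cannot cross without sharing a node. They cannot meet again during the second half, because uniqueness of geodesics would force their middle nodes to agree. So antichains also have at most $N$ elements. By Dilworth's theorem there are at most $N^2$ middle nodes.
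\end{proof}

\subsection{Near geodesics}

The next lemma says that few locations can be almost optimal. If there were many, one of them would contain a shortcut, and the others would no longer be competitive.

\begin{lemma}\label{lem:near}
With overwhelming probability the following holds for all $s\geq B$, all $t$, and all nodes $z$ at a time at most $t$ and $z'$ at a time at least $t+\kappa s$. Consider the paths $\omega$ from $z$ to $z'$ such that $\ex(\omega)\leq s^{1/3}$ and
\[
|\omega(t+ks)-\omega(t+(k-1)s)|\leq\kappa^4s^{2/3}\quad\text{for }k=1,\ldots,\kappa.
\]
Their positions $\omega(t)$ can be covered by $\Theta^2$ intervals of length $s^{2/3}$.
\end{lemma}

\begin{proof}
Call a cell \textit{cheap} if $Z(Q)\leq-\lambda_T$. Each path in the statement crosses a chain of $\kappa$ cells of height $s$, in which the top of each cell is the bottom of the next. There are at most $T^C(C\kappa^5)^\kappa$ such chains. By Lemma \ref{lem:cell} and independence, a given chain consists only of cheap cells with probability at most $(Ce^{-c\lambda_T})^\kappa$. Since $\kappa^5e^{-c\lambda_T}\to0$, with overwhelming probability every chain contains a cell that is not cheap.

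Fix $z,z'$ and one of the $\kappa$ strips $(t',t'+s]$, and condition on the environment outside the strip. For each cell $Q$ of the strip, let
\[
F(Q):=\min_{a,b}\{d(z,a)+\Lambda(a,b)+d(b,z')\},
\]
where $a$ and $b$ range over its bottom and top nodes. Let $(a_Q,b_Q)$ be a minimizer. These quantities are fixed by the conditioning. List the cells with $F<\infty$ in order of increasing $F$, and call the first $\kappa^{13}\Theta$ of them \textit{leading}. We claim that, with probability at least $1-e^{-\kappa}$, every non-cheap cell of the strip crossed by a path from $z$ to $z'$ of excess at most $s^{1/3}$ is leading.

We may assume that the list has at least $\kappa^{13}\Theta$ cells. Select greedily $\kappa\Theta$ leading cells whose bottoms are more than $3\kappa^5s^{2/3}$ apart. This is possible because each selection rules out at most $C\kappa^{11}$ cells. For the selected pairs $(a_Q,b_Q)$, the events of Lemma \ref{lem:short} depend on disjoint parts of the strip. So one of them occurs with probability at least $1-(1-1/\Theta)^{\kappa\Theta}\geq1-e^{-\kappa}$. In that case some leading cell $Q_*$ satisfies
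\[
d(z,z')\leq F(Q_*)-(\lambda_T+2)s^{1/3}.
\]
If a path $\omega$ of excess at most $s^{1/3}$ crosses a non-cheap cell $Q$, then
\[
F(Q)-\lambda_Ts^{1/3}\leq L_\xi(\omega)\leq d(z,z')+s^{1/3}.
\]
Hence $F(Q)<F(Q_*)$, so $Q$ is leading. This proves the claim.

Take a union bound over $z,z',s,t'$. Each path in the statement then crosses one of at most $\kappa^{14}\Theta$ leading cells, and $\omega(t)$ is within $\kappa^5s^{2/3}$ of the bottom of that cell. These positions are covered by $C\kappa^{19}\Theta\leq\Theta^2$ intervals of length $s^{2/3}$.
\end{proof}

\section{Highways}\label{sec:high}

\begin{definition}
A time $t$ is \textit{$\delta$-regular} for a round trip $\omega$ if $\ex(\omega,I)\leq\delta|I|$ for every interval $I\subseteq[0,T]$ containing $t$. The set of highways $S_\delta$ consists of the nodes $(\omega(t),t)$ such that $\omega$ is a round trip and $t$ is $\delta$-regular for $\omega$.
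\end{definition}

The set $S_\delta$ does not involve any congestion law. Here is the main result of this section.

\begin{theorem}\label{thm:high}
Let $\xi$ be a KPZ environment and $\e>0$. With overwhelming probability, the following statements hold for all $\delta\in[T^{-2/3},T^{-\e}]$ and all $y\in\mathbb R^{E^T}_{\geq0}$. Let $\mathcal Z$ be the set of nodes visited by any family of round trips that are geodesics for $\xi+y$.
\begin{enumerate}
\item For every time $t$ and every interval $X$,
\[
\#\big(S_\delta\cap(X\times\{t\})\big)\leq T^\e\big(1+|X|\delta+|X|\tau(t)^{-2/3}\big).
\]
\item If $\sum_{t_e=t}y_e\leq Y$ for every $t$, then $\#(\mathcal Z\setminus S_\delta)\leq T^{1+\e}Y/\delta$.
\item If the round trips take values in an interval $X$ and have excess at most $\delta T$, then
\[
\#\mathcal Z\leq T^\e\big(T+|X|\delta T+\|y\|_1/\delta\big).
\]
\end{enumerate}
\end{theorem}

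It suffices to prove these bounds with $\lesssim$, since replacing $\e$ by $\e/C$ only enlarges the range of $\delta$. We work on the intersection of $\mathcal E$ with the events of Lemmas \ref{lem:coal} and \ref{lem:near}. No further probability is needed, which is why the result is uniform in $y$.

\subsection{The density of the highways}

If $t$ is $\delta$-regular for $\omega$, Lemma \ref{lem:slope} gives
\begin{equation}\label{eq:reg}
|\omega(t')-\omega(t)|\leq\kappa\big(\sqrt\delta\,|t'-t|+|t'-t|^{2/3}\big)\quad\text{for all }t'\in[0,T].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:high}, part (1)]
Let $\ell=\delta^{-3/2}$ and $h=\min\{\ell,\tau(t)\}$. It is enough to show that an interval of length $h^{2/3}$ contains $\lesssim1$ nodes of $S_\delta$ at time $t$. This is clear if $h<B^3$. Otherwise choose $k\geq2$ with $B^{k+1}\leq h<B^{k+2}$.

Let $s=B^j$ and $r=B^{j+1}$ with $1\leq j<k$. We claim that the nodes of $S_\delta$ at time $t$ in any interval of length $r^{2/3}$ are covered by $\Theta^3$ intervals of length $s^{2/3}$.

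Take such a node, and a round trip $\omega$ through it for which $t$ is $\delta$-regular. Since $r\leq\ell/B$, we have $(2\delta r)^3=8r(r/\ell)^2\leq s$. Therefore
\[
\ex(\omega,[t-r,t+r])\leq s^{1/3}.
\]
By \eqref{eq:reg}, $|\omega(t\pm r)-\omega(t)|\leq2\kappa r^{2/3}$. Replace $\omega$ by a geodesic on each of $[t-r,t]$ and $[t,t+r]$. This does not increase the excess on $[t-r,t+r]$.

By Lemma \ref{lem:coal}, the middle nodes $z,z'$ of these two geodesics belong to sets of size $\kappa^C$ that depend only on $t$, $r$ and the given interval. The new path has excess at most $s^{1/3}$ between $z$ and $z'$. By \eqref{eq:move} it satisfies the other hypothesis of Lemma \ref{lem:near}, and $\kappa s\leq\lfloor r/2\rfloor$. Applying that lemma to each pair $(z,z')$ proves the claim.

Now cover the interval of length $h^{2/3}$ by $CB^{4/3}$ intervals of length $B^{2k/3}$, and apply the claim $k-1\leq1/\e$ times. The final intervals have length $B^{2/3}$. So there are at most $CB^2\Theta^{3/\e}\lesssim1$ nodes.
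\end{proof}

Summing over $h$ consecutive times, we find that a rectangle of height $h$ and width $\varrho$ contains
\begin{equation}\label{eq:rect}
\lesssim h+\varrho\,(\delta h+h^{1/3})
\end{equation}
nodes of $S_\delta$.

\subsection{A family of competitors}

To force a large excess on a geodesic, a toll must block all the good alternatives. The next lemma supplies many of them.

\begin{lemma}\label{lem:tent}
Let $\delta\in[T^{-2/3},T^{-\e}]$. Let $a=(x_a,t_a)$ and $b=(x_b,t_b)$ be joined by a path of duration $R\leq T$ and slope $\sigma$, where $|\sigma|\leq\kappa(\sqrt\delta+R^{-1/3})$. Set $h=\min\{R,\delta^{-3/2}\}$ and $m(t)=\min\{t-t_a,t_b-t\}$. For each $\theta\in[0,\sqrt\delta/\kappa]$ there is a path $\pi_\theta$ from $a$ to $b$ with $\ex(\pi_\theta)\leq\delta R/8$ and
\begin{equation}\label{eq:tent}
|\pi_\theta(t)-x_a-\sigma(t-t_a)-\theta m(t)|\leq\kappa^Ch^{2/3}.
\end{equation}
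For each node at time $t$, the proportion of values of $\theta$ for which $\pi_\theta$ visits it is $\lesssim h/(h+m(t))$.
\end{lemma}

\begin{proof}
Let $\ell=\delta^{-3/2}$ and $s=\lceil\kappa^2\ell\rceil$. If $R\leq2s$, take the geodesic for every $\theta$. Then $R\leq\kappa^3h$, and \eqref{eq:tent} follows from \eqref{eq:move}.

Otherwise, split $[t_a,t_b]$ into parts of duration between $s$ and $2s$. At the division times choose the nodes nearest to $x_a+\sigma(t-t_a)+\theta m(t)$, and join them by geodesics. Their slopes differ from $\sigma$ by at most $\theta+2/s\leq2\sqrt\delta/\kappa$, and are at most $3\kappa\sqrt\delta=o(1)$ in absolute value. So \eqref{eq:move} gives \eqref{eq:tent}. By \eqref{eq:taylor} and the definition of $\mathcal E$,
\[
\ex(\pi_\theta)\leq CR\delta/\kappa^2+C\kappa Rs^{-2/3}\leq C\kappa^{-1/3}\delta R\leq\delta R/8.
\]

The last claim is trivial if $h=R$ or $m(t)\leq h$. Otherwise \eqref{eq:tent} confines $\theta$ to an interval of length $2\kappa^C\ell^{2/3}/m(t)$, out of a total length $\ell^{-1/3}/\kappa$.
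\end{proof}

\subsection{A bound for arbitrary tolls}

\begin{proof}[Proof of Theorem \ref{thm:high}, parts (2) and (3)]
For each node $v=(x,t)\in\mathcal Z\setminus S_\delta$, fix a round trip $\omega$ of the family through $v$. Then $t$ is not $\delta$-regular for $\omega$. We will charge $v$ to nearby tolls and then count the charges.

\textbf{Step 1: A level and a scale.} Among the numbers $2^k\delta\leq T^{-\e}$ with $k\geq0$, let $\delta'$ be the largest for which $t$ is not $\delta'$-regular. If $2\delta'\leq T^{-\e}$, then $t$ is $2\delta'$-regular and $v\in S':=S_{2\delta'}$. Otherwise $\delta'>T^{-\e}/2$, and we let $S':=N^T$. In both cases $S'$ satisfies \eqref{eq:rect} with $\delta'$ in place of $\delta$.

Let $I\ni t$ be a longest interval with $\ex(\omega,I)>\delta'|I|$. Let $R$ be the power of two with $R/2<|I|\leq R$, and set
\[
J:=[t-R,t+R]\cap[0,T],\qquad h:=\min\{R,(\delta')^{-3/2}\}.
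\]
Then $R/2<|J|\leq2R$ and
\begin{equation}\label{eq:viol}
\ex(\omega,J)>\delta'R/2.
\end{equation}
Every interval that strictly contains $J$ is longer than $I$. So Lemma \ref{lem:slope} gives $|\sigma(J)|\leq\kappa(\sqrt{\delta'}+|J|^{-1/3})$.

\textbf{Step 2: The charge.} Apply Lemma \ref{lem:tent} with $\delta'$ to the endpoints of $\omega|_J$. Since $\omega|_J$ is a geodesic for $\xi+y$ and $y\geq0$,
\[
L_\xi(\omega|_J)\leq L_\xi(\pi_\theta)+L_y(\pi_\theta).
\]
Together with \eqref{eq:viol} and $\ex(\pi_\theta)\leq\delta'R/4$, this gives $L_y(\pi_\theta)\geq\delta'R/4$ for every $\theta$.

All the paths $\pi_\theta$ stay within a distance $\varrho\lesssim Rh^{-1/3}$ of $x$, where $\varrho$ depends only on $\delta'$ and $R$. In the first case of Step 1 this follows from \eqref{eq:reg} and \eqref{eq:tent}. In the second case it is trivial, because $R\lesssim R\sqrt{\delta'}\leq Rh^{-1/3}$.

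Let $f(m):=h/(h+|m|)$. Note that $\min J\in\{t-R,0\}$ and $\max J\in\{t+R,T\}$. Averaging over $\theta$, we obtain
\begin{equation}\label{eq:charge}
\delta'R\lesssim\sum_{\substack{|t_e-t|\leq R\\|x_e-x|\leq\varrho}}y_e\big[f(t_e-t+R)+f(t+R-t_e)+f(t_e)+f(T-t_e)\big].
\end{equation}
The last two terms can be dropped if $J=[t-R,t+R]$.

\textbf{Step 3: Double counting.} Fix $\delta'$ and $R$, and sum \eqref{eq:charge} over the set $V\subseteq S'$ of nodes with these parameters. An edge $e$ is charged only by nodes in a rectangle of height $2R+1$ and width $2\varrho$. Cut this rectangle into $O(R/h)$ blocks of height $\lceil h\rceil$. Since $\delta'h\leq h^{1/3}$, by \eqref{eq:rect} each block contains $\lesssim h+\varrho h^{1/3}\lesssim R$ nodes of $S'$.

For each of the first two terms in \eqref{eq:charge}, the maxima over the blocks add up to at most $C\log T$. The last two terms are at most $h/\tau(t_e)$ each, so over all the blocks they add up to at most $CR/\tau(t_e)$. Dividing by $\delta'R$, and using $R\leq2T$ and $\delta'\geq\delta$, we get
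\[
\#V\lesssim\frac1\delta\sum_ey_e\Big(1+\frac{T}{\tau(t_e)}\Big).
\]
There are $O(\log^2T)$ pairs $(\delta',R)$, and $\sum_t1/\tau(t)\leq C\log T$. This proves (2).

\textbf{Step 4: Proof of (3).} Let $\delta_t:=4\delta T/\tau(t)$, which is at least $\delta$ and at least $\tau(t)^{-2/3}$. Consider first the nodes $(x,t)\in\mathcal Z$ such that $\delta_t>T^{-\e}$ or $(x,t)\in S_{\delta_t}$. By part (1), their number is
\[
\lesssim\sum_t(1+|X|\delta_t)\lesssim T+|X|\delta T.
\]
For each remaining node, $t$ is not $\delta_t$-regular, so Step 1 gives $\delta'>\delta_t/2$. By \eqref{eq:viol}, $\delta'R/2<\delta T$, and hence $R<\tau(t)$. Thus $J=[t-R,t+R]$, and the last two terms of \eqref{eq:charge} are absent. Step 3 then bounds the number of these nodes by $\lesssim\|y\|_1/\delta$.
\end{proof}

\section{The support of the edge flow}\label{sec:supp}

\subsection{Sharp exponents}

In both theorems $\alpha$ and $\beta$ are fixed. The conclusions hold simultaneously for all congestion laws satisfying \eqref{eq:law} and all their equilibria.

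\begin{theorem}[A unit of mass]\label{thm:unit}
Let $\xi$ be a KPZ environment, $q>1$, $M=W=1$, and $\eta>0$. Set $\zeta:=2q/(3q-1)$. With overwhelming probability, the ratios
\[
\frac{n}{T^{3\zeta-1}},\qquad\frac{w}{T^{\zeta}},\qquad\frac{D}{T^{2\zeta-1}}
\]
lie in $[T^{-\eta},T^\eta]$.
\end{theorem}

\begin{theorem}[Linear congestion]\label{thm:mass}
Let $\xi$ be a KPZ environment, $q=2$, and $\eta>0$. Given $M>0$ and $1\leq W\leq T$, define $\delta>0$ by
\[
M=\delta^2\big(W+\sqrt\delta\,T\big).
\]
With overwhelming probability, for all $M,W$ such that $T^{-2/3+\eta}\leq\delta\leq T^{-\eta}$, the ratios
\[
\frac{n}{MT/\delta},\qquad\frac{w}{W+\sqrt\delta\,T},\qquad\frac{D}{\delta T}
\]
lie in $[T^{-\eta},T^\eta]$.
\end{theorem}

\begin{proof}[Proof of both theorems]
In Case 1 (Theorem \ref{thm:unit}) we have $2/3<\zeta<1$, and we set $\delta=T^{2\zeta-2}$ and $w_*=T^\zeta$. In Case 2 (Theorem \ref{thm:mass}) we set $w_*=W+\sqrt\delta\,T$. In both cases $n_*:=\delta Tw_*$ satisfies
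\begin{equation}\label{eq:balance}
(MT/n_*)^{q-1}=\delta.
\end{equation}
In Case 1 this is the identity $(2-3\zeta)(q-1)=2\zeta-2$. We must compare $n,w,D$ with $n_*,w_*,\delta T$.

The quantities $1/\delta$, $\delta T^{2/3}$ and $n_*/T$ are bounded below by a fixed positive power of $T$. Take $\e$ much smaller than this power and than $\eta$. We work on the event used in Section \ref{sec:high}.

\textbf{Step 1: A test flow.} We construct an admissible flow $j$ with
\begin{equation}\label{eq:test}
\xi\cdot j\lesssim M\delta T,\qquad\|j\|_q^q\lesssim M\delta T.
\end{equation}

In Case 1, since $3-3\zeta<1$, we can split $[0,T]$ into parts whose duration $s$ is at least $8$ and is comparable to $\tau(t)^{3-3\zeta}$ at all of their times $t$. For $\theta\in[0,1/4]$, choose at the division times the nodes nearest to $\theta\min\{t,T-t\}^\zeta$, and join them by geodesics. Each part has slope at most $\min\{1/2,C\tau^{\zeta-1}\}$ in absolute value. On $\mathcal E$ its length is at most
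\[
Cs\tau^{2\zeta-2}+\kappa s^{1/3}\leq C\kappa s\tau^{2\zeta-2}.
\]
So the whole path has length $\lesssim T^{2\zeta-1}=\delta T$. By \eqref{eq:move}, it stays within $C\kappa\tau^{2-2\zeta}$ of the curve. Let $j$ be the average of these paths over $\theta$. Then $j_e\lesssim\tau(t_e)^{2-3\zeta}$. Since $j$ has total $1$ on each step,
\[
\|j\|_q^q\lesssim\sum_t\tau(t)^{(2-3\zeta)(q-1)}\lesssim\delta T.
\]

In Case 2, send the mass of each source $x$ along the paths $\pi_\theta$ of Lemma \ref{lem:tent} from $(x,0)$ to $(x,T)$, with $\theta$ uniformly distributed. Each path has length at most $\kappa T^{1/3}+\delta T\lesssim\delta T$. By \eqref{eq:tent}, for a fixed $\theta$ a node is visited from $\lesssim1/\delta$ sources, so $j_e\lesssim M/(W\delta)$. The last claim of the lemma gives $j_e\lesssim M\delta^{-3/2}/\tau(t_e)$. Therefore
\[
\|j\|_2^2\lesssim\min\Big\{\frac{M^2T}{W\delta},\ \frac{M^2}{\delta^{3/2}}\Big\}\leq\frac{2M^2T}{\delta w_*}=2M\delta T.
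\]

\textbf{Step 2: The energy.} Every admissible flow is a non-negative combination of paths from time $0$ to time $T$. So Lemma \ref{lem:parab} with $\sigma=0$ gives $-\mathcal C_0\leq CM\kappa T^{1/3}\lesssim M\delta T$. By \eqref{eq:law} and Lemma \ref{lem:eq},
\[
\alpha\|i\|_q^q\leq MD\leq\xi\cdot j-\mathcal C_0+\beta\|i\|_q^{q-1}\|j\|_q.
\]
Young's inequality and \eqref{eq:test} yield
\begin{equation}\label{eq:energy}
\|i\|_q^q\lesssim M\delta T,\qquad D\lesssim\delta T.
\end{equation}
On the other hand, $\|i\|_1=MT$. By H\"older's inequality and \eqref{eq:balance},
\begin{equation}\label{eq:holder}
\frac{MD}{\alpha}\geq\|i\|_q^q\geq\frac{(MT)^q}{n^{q-1}}=M\delta T\Big(\frac{n_*}{n}\Big)^{q-1}.
\end{equation}
In particular $n\gtrsim n_*$.

\textbf{Step 3: An upper bound on the width.} Let $\omega$ be a round trip in $\{i>0\}$. By Lemma \ref{lem:parab} with $\sigma=0$,
\[
|\omega(t)-\omega(0)|^2\leq CT\big(L_\xi(\omega)+C\kappa T^{1/3}\big).
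\]
By Lemma \ref{lem:eq}, to prove $w\lesssim w_*$ it suffices to show $L_\xi(\omega)\lesssim w_*^2/T$.

In Case 1, all these round trips have the same length for $g(i)$, namely $g(i)\cdot i=d((0,0),(0,T))+D$. Hence $\ex(\omega)\leq D$ and $L_\xi(\omega)\lesssim\delta T=w_*^2/T$.

In Case 2, let $\bar\delta=(w_*/T)^2\geq\delta$. If $\bar\delta>T^{-\e}$, then $w\leq6T+1\lesssim w_*$ directly. Otherwise compare $\omega$ with the paths of Lemma \ref{lem:tent} for $\bar\delta$, and average over $\theta$. The toll $y(i)$ has total at most $\beta M$ on each step, so
\[
L_\xi(\omega)\lesssim\bar\delta T+M\bar\delta^{-3/2}\leq2\bar\delta T=2w_*^2/T.
\]
Here we used $M=\delta^2w_*\leq\bar\delta^{5/2}T$.

\textbf{Step 4: Counting the edges.} We claim that whenever $\max\{\delta,D/T\}\leq\delta_1\leq T^{-\e}$,
\begin{equation}\label{eq:count}
n\lesssim T+w\delta_1T+\frac{\delta}{\delta_1}\,n.
\end{equation}
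We apply Theorem \ref{thm:high}, at level $\delta_1$ and with $y=y(i)$, to the round trips in $\{i>0\}$. Each node is the head of at most two edges, so $n\leq2\#\mathcal Z$.

In Case 1 the round trips have excess at most $D\leq\delta_1T$. By \eqref{eq:law}, H\"older's inequality, \eqref{eq:energy} and \eqref{eq:balance},
\[
\|y\|_1\leq\beta n^{1/q}\|i\|_q^{q-1}\lesssim n^{1/q}(\delta T)^{1/p}=\delta\,n^{1/q}n_*^{1/p}\lesssim\delta n.
\]
So part (3) gives \eqref{eq:count}. In Case 2, part (1) bounds the nodes of $\mathcal Z$ in $S_{\delta_1}$ by $\lesssim T+w\delta_1T$. Part (2) bounds the others by $\lesssim TM/\delta_1=(\delta/\delta_1)n_*\lesssim(\delta/\delta_1)n$. This proves the claim.

Choose $\delta_1=T^{C'\e}\delta$, with $C'$ so large that $\delta_1\geq D/T$ and the last term of \eqref{eq:count} can be absorbed. For small $\e$ we still have $\delta_1\leq T^{-\e}$. We obtain
\[
\delta Tw_*=n_*\lesssim n\lesssim T+\delta Tw.
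\]
Since $n_*/T$ is at least a fixed power of $T$, the term $T$ can be discarded. It follows that $w\gtrsim w_*$, and Step 3 gives $n\lesssim n_*$. Then \eqref{eq:holder} gives $D\gtrsim\delta T$. All three ratios lie in $[T^{-C\e},T^{C\e}]$, which completes the proof.
\end{proof}

\subsection{Some examples}\label{sec:examples}

In these examples $q=2$, and $\approx$ denotes equality up to factors $T^{o(1)}$.

\subsubsection{A single source}

For $W=1$ and $T^{-2/3+\eta}\leq M\leq T^{1-\eta}$, Theorem \ref{thm:mass} gives
\[
n\approx M^{3/5}T^{7/5},\qquad w\approx M^{1/5}T^{4/5},\qquad D\approx M^{2/5}T^{3/5}.
\]
In the language of fluids, $M$ is the flux and $D$ is the pressure above its critical value. Thus $M\approx D^{5/2}T^{-3/2}$. The simulations in \cite{LDRT} use a single inlet and outlet, disorder on the edges, and sizes up to a few hundred, and they report an exponent close to $2$. In the present model the asymptotic exponent for that geometry is $5/2$.

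\subsubsection{A wide source}

For $W=T$ and a density $\rho=M/T$ in $[T^{-4/3+\eta},T^{-\eta}]$, we get $n\approx\sqrt\rho\,T^2$. So the traffic uses a fraction $\approx\sqrt\rho$ of the network. We also get $\rho\approx(D/T)^2$, which agrees with the exponent observed in \cite{RH}.

\subsubsection{No disorder}

Let $\xi$ be constant and $M=W=1$. Then $\xi\cdot j$ is the same for all admissible flows. Averaging paths that stay within distance $1$ of $\theta\min\{t,T-t\}$, over $\theta\in[0,1/2]$, gives a flow with $j_e\leq C/\tau(t_e)$. The argument of Step 2 yields $\|i\|_2^2\leq C\log T$, and hence $n\geq cT^2/\log T$. The drop to $T^{7/5}$ is therefore caused by the disorder.

\section{Appendix}

\begin{lemma}[The exponential environment]\label{lem:exp}
Let $\chi(x,t)$ be independent exponential variables of mean one. Then $\xi=2-\chi$ is a KPZ environment, with $\phi(v)=1-\sqrt{1-v^2}$.
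\end{lemma}

\begin{proof}
Let $b-a=(x,t)$ with $|x|\leq t/2$, and set $k=(t+x)/2+1$ and $m=(t-x)/2+1$. Then $d(a,b)=2t-\mathcal G+\chi(a)$, where $\mathcal G$ is the exponential last passage time across a $k\times m$ rectangle. Also,
\[
\Gamma:=(\sqrt k+\sqrt m)^2=t+\sqrt{t^2-x^2}+O(1).
\]
By Johansson \cite{J}, $\mathcal G$ has the law of the largest eigenvalue of $XX^*$, where $X$ is a $k\times m$ matrix of independent standard complex Gaussians.

For bounded aspect ratios and $0<s\leq1$, Ledoux and Rider \cite[Theorem 2]{LR} proved
\[
\PP(|\mathcal G-\Gamma|\geq s\Gamma)\leq Ce^{-cms^{3/2}}+Ce^{-cm^2s^3}.
\]
This gives (H1) for $\lambda\leq t^{2/3}$, and so, with a smaller $c_0$, for $\lambda\leq10t^{2/3}$. For larger $\lambda$ we use $\mathcal G\geq0$ and the bound $\PP(\mathcal G\geq v)\leq2^{2t+1}e^{-v/2}$, which follows from a union bound over paths.

Whenever $k,m\to\infty$ and $k/m$ has a positive finite limit, the variable
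\[
(km)^{1/6}(\sqrt k+\sqrt m)^{-4/3}(\mathcal G-\Gamma)
\]
converges in law to the GUE Tracy--Widom distribution; see \cite{J} and \cite[(1.5)]{LR}. This distribution gives positive mass to every half-line. A subsequence argument then yields (H2).
\end{proof}

\end{document}
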